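\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathbb{F}_{11}}
\DeclareMathOperator{\diag}{diag}

\title{Combining the $\ell_1$ and $\ell_\infty$ induced matrix norms:\\ lower bounds for the exact proximal operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operators of the $\ell_1$ and $\ell_\infty$ induced matrix norms can each be found by bisection on one real parameter~\cite{Cohen}. This article shows that this simplicity is lost once both norms receive fixed positive rational weights. Even for symmetric $0/1$ matrices of size $n$, deciding whether an entry of the exact proximal point vanishes is $\mathsf P$-complete. Moreover, a randomized algorithm that finds all vanishing entries in $p$ sweeps over the matrix, with $s$ bits of memory, must have $ps=\Omega(n^2/\log^2 n)$. This bound is unconditional and optimal up to the logarithmic factor. Both results also hold for the nearest doubly stochastic matrix. They do not concern computation at a fixed precision.
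\end{abstract}

\section{Introduction}

\subsection{Short problem statement}

Let $\|U\|_{1,1}$ be the largest $\ell_1$ norm of a column of $U$, and $\|U\|_{\infty,\infty}$ the largest $\ell_1$ norm of a row. For $X\in\mathbb R^{n\times n}$, $\lambda>0$ and $\alpha\in[0,1]$, the object studied here is
\begin{equation}\label{eq:pb}
U^*=\operatorname*{argmin}_{U\in\mathbb R^{n\times n}}\ g_\alpha(U)+\frac1{2\lambda}\|U-X\|_F^2,
\qquad g_\alpha(U)=(1-\alpha)\|U\|_{1,1}+\alpha\|U\|_{\infty,\infty}.
\end{equation}
Write $t^*=g_\alpha(U^*)$, and call $\{(i,j):u^*_{ij}=0\}$ the \emph{zero pattern}.

Cohen~\cite{Cohen} solves the cases $\alpha=0$ and $\alpha=1$. There the columns, or the rows, interact only through $t^*$, so the method parallelizes and needs little memory. The following results show that this does not extend to the values in between. The models are recalled in Section~\ref{sec:models}.

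\begin{theorem}\label{th:P}
Fix a rational $\alpha\in(0,1)$. Given rational $X,\lambda$ and a position $(i,j)$, deciding whether $u^*_{ij}\ne0$ is $\mathsf P$-complete. For every fixed $\varepsilon>0$, it remains $\mathsf P$-hard when $X$ is a symmetric $0/1$ matrix with at most $21$ ones per row, $\lambda=n-1$, and $u^*_{ij}$ is promised to be either $0$ or at least $2^{-n^\varepsilon}$.
\end{theorem}

\begin{theorem}\label{th:sweeps}
Fix $\alpha\in(0,1)$. There are constants $c,C>0$ and an integer $m$ such that the following holds for every large multiple $n$ of $m$. Consider an algorithm that makes $p$ sweeps with $s$ bits of memory, and succeeds with probability at least $2/3$ on each symmetric $X\in\{0,1\}^{n\times n}$ with $\lambda=n-1$.
\begin{itemize}
\item[(i)] If it finds $t^*$ within $2^{-Cn\log n}$, then $ps\ge cn^2$.
\item[(ii)] If it finds the zero pattern of $U^*$, then $ps\ge cn^2/\log^2n$.
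\end{itemize}
\end{theorem}

Storing $X$ in one sweep gives $ps=O(n^2)$. Hence (i) is optimal, and (ii) is optimal up to the factor $\log^2 n$. With $O(n\log n)$ bits, the zero pattern takes $O(\log^2n)$ sweeps for one norm (Proposition~\ref{prop:one}) and $\Omega(n/\log^3n)$ sweeps for two.

\subsection{Reminders}

\subsubsection{Parallel time and sweeps}\label{sec:models}

The class $\mathsf{NC}$ consists of the problems solvable in polylogarithmic time on polynomially many processors. A $\mathsf P$-complete problem is outside $\mathsf{NC}$ unless $\mathsf{NC}=\mathsf P$. Reductions use logarithmic space.

A \emph{sweep} reads all entries of $X$, column after column. Only the memory kept from one entry to the next is counted, and computation is free. An estimate of $t^*$ is announced at the end. Whether a given entry of $U^*$ vanishes may be reported at any time, at no cost in memory.

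Three known results are used.
\begin{itemize}
\item[(F1)] Convex quadratic programs with rational data can be solved exactly in polynomial time~\cite{KTK}.
\item[(F2)] A NOR circuit is an acyclic digraph whose gates $1,\dots,N$ are in topological order. A gate is true exactly when none of its predecessors is. Evaluating gate $N$ is $\mathsf P$-complete, even if each gate has at most two predecessors and two successors~\cite{GHR}. (Trees of double negations reduce the number of successors.)
\item[(F3)] Suppose Alice holds $A\in\F^{d\times d}$ and Bob holds $B\in\F^{d\times d}$. Distinguishing $\operatorname{rank}(A+B)=d$ from $\operatorname{rank}(A+B)=d-1$ with error probability at most $1/3$ requires $\Omega(d^2)$ bits of communication. This is a special case of the main theorem of~\cite{SS}, which extends~\cite{SW,LSWW}.
\end{itemize}

\subsubsection{One induced norm}

For $\alpha=0$, problem~\eqref{eq:pb} is dual to projection on the $\ell_{1,\infty}$ ball. Exact algorithms appear in~\cite{Quattoni,Bejar}, and Condat~\cite{Condat} recently gave one with linearly many arithmetic operations. The operation count for a single norm is therefore settled.

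Let $[x]^+=\max(x,0)$, and let $\theta_j(t)$ be the least $\theta\ge0$ with $\sum_i[|x_{ij}|-\theta]^+\le t$. Then $t^*$ is the least $t\ge0$ with $\sum_j\theta_j(t)\le\lambda$, and column $j$ of $U^*$ is column $j$ of $X$ soft-thresholded at level $\theta_j(t^*)$~\cite{Cohen}. The following easy consequence is included for comparison only.

\begin{proposition}\label{prop:one}
Let $\alpha\in\{0,1\}$, and let $\lambda$ and the entries of $X$ be integers of magnitude $n^{O(1)}$. Then $t^*$ and the zero pattern can be found exactly in $\mathsf{NC}$, and also in $O(\log^2n)$ sweeps with $O(n\log n)$ bits.
\end{proposition}
\begin{proof}
The reading order will play no role, so take $\alpha=0$. The map $\theta\mapsto\sum_i[|x_{ij}|-\theta]^+$ is integer at integers and affine in between, with slopes in $\{-n,\dots,0\}$. For an integer $t$, simultaneous bisections over the integers followed by linear interpolation give all $\theta_j(t)$ in $O(\log n)$ sweeps. Their denominators are at most $n$, so their sum has $O(n\log n)$ bits.

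Each $\theta_j$ is also affine between consecutive integers. An outer bisection and an interpolation thus give $t^*$. A last inner bisection gives the integers $\lfloor\theta_j(t^*)\rfloor$, from which one more sweep reports the zero pattern. Each of these $O(\log^2 n)$ steps is in $\mathsf{NC}$.
\end{proof}

\subsubsection{Doubly stochastic matrices}

On the instances built below, $U^*$ is a multiple of the doubly stochastic matrix nearest to $X$. Combettes and Pokutta~\cite{CP} compare upper bounds for this projection and for linear optimization over the same polytope. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito~\cite{GNR} study minimum-norm points of its faces, and show that supports need not vary monotonically with the regularization.

The closest hardness result is the $\mathsf P$-completeness of maximum flow~\cite{GSS}, whose proof uses exponentially large capacities. With unary capacities, that problem is in randomized $\mathsf{NC}$~\cite{KUW}. Polynomial lower bounds on the number of sweeps are known for some other graph problems, such as weighted minimum $s$--$t$ cut~\cite{ACK}. I know of no earlier result of either kind for~\eqref{eq:pb} or for the nearest doubly stochastic matrix.

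\subsection{A remark on the proof technique}

Several ideas are borrowed. Reading a quadratic program as a network of resistors and diodes goes back to Dennis~\cite{Dennis}. Giving each gate its own scale follows~\cite{GSS}. Passing from rank to an entry of an inverse is in the spirit of~\cite{SW,LSWW}. Repeated folding underlies the counting gadgets for parametric flows~\cite{Zadeh,DS}, and extracting digits robustly with a slope below $2$ is familiar from analog-to-digital conversion~\cite{DDGV}.

The difficulty is to do all this with a $0/1$ matrix. Exponentially small quantities cannot be written in the input, so the solution has to generate them. A shared generator would normally let large signals leak into small ones. Proposition~\ref{prop:frame} gives a generator of linear size in which the leaks cancel exactly.

\section{KKT conditions}

Fix $\alpha\in(0,1)$ and put $\bar\alpha=\min(\alpha,1-\alpha)$. This section turns the optimality conditions into balance equations on a weighted graph.

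\paragraph{Notations}
A \emph{network} is a symmetric matrix $W$ of integer weights in $\{0,\dots,105\}$, indexed by $q$ vertices. Diagonal weights are called loops. A \emph{potential} $\psi$ assigns a real number to each vertex, and the \emph{load} of a vertex $v$ is
\[
\sum_{v'}W_{vv'}[\psi_v+\psi_{v'}]^+ .
\]
In particular, a loop of weight $w$ contributes $2w[\psi_v]^+$. The potential is \emph{balanced} if every load equals $16$ and every $\psi_v$ is at most $8$.

\paragraph{From networks to $0/1$ matrices}
Take an integer $m\ge105/\bar\alpha$. The \emph{lift} of $W$ is the matrix $X$ of size $n=mq$, indexed by pairs $(v,a)$ with $0\le a<m$, such that
\[
x_{(v,a),(v',a')}=1\ \text{ if } (a+a')\bmod m<W_{vv'},\qquad\text{and $0$ otherwise.}
\]
It is symmetric, and row $(v,a)$ has exactly $W_{vv'}$ ones among the columns $(v',\cdot)$. The columns $(v,\cdot)$ depend only on column $v$ of $W$.

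\begin{proposition}\label{prop:kkt}
Let $\psi$ be balanced, let $X$ be the lift of $W$, and let $\lambda=n-1$. Put $\pi_{(v,a)}=\psi_v/16$ and $P_{ij}=x_{ij}[\pi_i+\pi_j]^+$. Then $P$ is the doubly stochastic matrix nearest to $X$ in Frobenius norm, and
\begin{equation}\label{eq:t}
U^*=t^*P,\qquad t^*=\frac1{\|P\|_F^2}=\frac8{m\sum_v\psi_v}\ge\frac1n .
\end{equation}
The same $U^*$ is optimal if $g_\alpha$ is replaced by the maximum of the two norms.
\end{proposition}
\begin{proof}
Balance says that $P$ is doubly stochastic and that $\pi_i\le1/2$. Hence
\[
\|P\|_F^2=\sum_{i,j}P_{ij}(\pi_i+\pi_j)=2\sum_i\pi_i .
\]
A row of $P$ has at most $105q\le\bar\alpha n$ nonzero entries, so $1/\bar\alpha\le\|P\|_F^2\le n$. Set $t=1/\|P\|_F^2\le\bar\alpha$ and
\[
\alpha'=\frac{(n-1)\alpha+1/2}{n},\qquad \mu_i=\alpha'-t\pi_i,\qquad \nu_j=1-\alpha'-t\pi_j .
\]
Since $\alpha'$ lies between $\alpha$ and $1/2$, all $\mu_i,\nu_j$ are nonnegative. Since $t\sum_i\pi_i=1/2$, we have $\sum_i\mu_i=\alpha\lambda$ and $\sum_j\nu_j=(1-\alpha)\lambda$. Thus every $U$ satisfies
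\begin{equation}\label{eq:minor}
\sum_{i,j}(\mu_i+\nu_j)|u_{ij}|\le\lambda g_\alpha(U)\le\lambda\max(\|U\|_{1,1},\|U\|_{\infty,\infty}),
\end{equation}
with equalities at $U=tP$. The left side plus $\frac12\|U-X\|_F^2$ is minimized by soft thresholding, that is, by $u_{ij}=[x_{ij}-\mu_i-\nu_j]^+=tP_{ij}$. So $tP$ is also optimal for the two larger penalties, and $g_\alpha(tP)=t$.

Finally, take instead $\mu_i=\nu_i=1/2-\pi_i\ge0$. Soft thresholding now returns $P$. The left side of~\eqref{eq:minor} is constant on doubly stochastic matrices, so $P$ is the nearest one.
\end{proof}

In particular, if $W_{vv'}\ge1$, the entry of $U^*$ at position $((v,0),(v',0))$ is nonzero exactly when $\psi_v+\psi_{v'}>0$.

\section{Construction description}

\subsection{Designing the instances}

An edge acts linearly while the sum of its end potentials stays positive. An edge between two vertices of potential near zero acts as a switch. The instances combine such switches with three linear blocks.

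\paragraph{Connectors}
Let $w>0$ and $w'\ge0$ be even, with $w+w'\le12$. A \emph{$(w,w')$-connector} between $v$ and $v'$ is a new vertex joined to $v$ with weight $w$ and to $v'$ with weight $w'$. It has a loop of weight $8-(w+w')/2$. When $w'=0$, it is called a $w$-connector at $v$.

\paragraph{The frame}
The frame of length $L$ has vertices $c_0,\dots,c_{L+1}$ and \emph{terminals} $h_1,\dots,h_L$. Its weights are
\begin{gather*}
W_{c_jc_{j+1}}=3,\qquad W_{c_jh_j}=3,\qquad W_{h_jc_{j+1}}=1\qquad(1\le j\le L),\\
W_{c_0c_1}=6,\qquad W_{c_0c_0}=3,\qquad W_{c_{L+1}c_{L+1}}=4 .
\end{gather*}
It will supply terminal $h_j$ with the bias $b_j=-4(-1/3)^j$, whatever happens at the other terminals.

\paragraph{The dense block}
Let $S\in\F^{K\times K}$ be symmetric, with $K\ge6$. Its dense block is the network $W$ on $\{1,\dots,K\}$, with all weights in $\{95,\dots,105\}$, for which
\[
Q:=\diag(W\one)+W\equiv S\pmod{11}.
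\]
The off-diagonal weights are read from $S$. Then $W_{jj}$ is determined by $2W_{jj}+\sum_{i\ne j}W_{ij}\equiv S_{jj}$. Thus column $j$ of $W$ depends only on column $j$ of $S$.

\medskip
These blocks are assembled in two ways.

\paragraph{The circuit network}
Given a circuit as in (F2), take a frame of length $4N-3$ with a $12$-connector at each terminal. Identify gate $i$ with $h_{4i-3}$. Add a loop of weight $1$ at each gate and an edge of weight $1$ for each wire.

\paragraph{The converter}
For $w\in\{2,4\}$ and $r\ge3$, the network $\mathcal C_w(S)$ contains the dense block of $S$ and a frame of length $2r-1$. Terminal $h_{2i-1}$ is called \emph{stage} $i$. The following are added:
\begin{itemize}
\item a $12$-connector at each terminal of even index;
\item an edge of weight $6$ and a $(6,6)$-connector between consecutive stages;
\item a $6$-connector at stage $r$;
\item a $(6,w)$-connector between stage $1$ and vertex $1$ of the dense block.
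\end{itemize}
The edges between stages will spell out digits of the potential of that vertex.

\subsection{Complexity}

The circuit network has $12N-7$ vertices. The weights at a gate add up to at most $4+12+1+4=21$, and those at any other vertex to at most $16$. Its lift therefore has at most $21$ ones per row. For $m=N^{O(1)}$, it can be written in logarithmic space. A converter has $K+O(r)$ vertices.

\section{Proving the constructions work}

The argument has four parts.
\begin{itemize}
\item Proposition~\ref{prop:frame} shows that the frame isolates its terminals from one another.
\item Proposition~\ref{prop:circuit} shows that signs of potentials evaluate a circuit.
\item Proposition~\ref{prop:comm} shows that two scalars attached to the dense block are costly to communicate.
\item Proposition~\ref{prop:conv} recovers one of these scalars from the zero pattern.
\end{itemize}

\subsection{Isolating the terminals}

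\begin{lemma}\label{lem:conn}
Suppose $|\psi_v|,|\psi_{v'}|\le2/9$, and give a $(w,w')$-connector the potential $1-(w\psi_v+w'\psi_{v'})/16$. Then its load is $16$, and its contribution to the load of $v$ is
\[
w\Big(1+\psi_v-\frac{w\psi_v+w'\psi_{v'}}{16}\Big).
\]
\end{lemma}
\begin{proof}
This potential $\chi$ lies in $[5/6,7/6]$, so all brackets are positive. The load of the connector is $16\chi+w\psi_v+w'\psi_{v'}=16$, and its contribution at $v$ is $w(\chi+\psi_v)$.
\end{proof}

\begin{proposition}\label{prop:frame}
Give the terminals of a frame arbitrary potentials $\eta_1,\dots,\eta_L\in[-2/9,2/9]$. There are potentials $\gamma_j\in[1/4,3/2]$ on the vertices $c_j$ such that each $c_j$ has load $16$, and the frame contributes exactly $4+3\eta_j-b_j$ to the load of $h_j$.
\end{proposition}
\begin{proof}
Let $\sigma_j=4+4(-1/3)^j$. Then $\sigma_0=8$, and for $j\ge1$ we have $3\sigma_j+\sigma_{j-1}=16$ and $8/3\le\sigma_j\le40/9$. Define, from right to left,
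\[
\gamma_{L+1}=\frac{16-\sigma_L}{11},\qquad
\gamma_j=\frac{\sigma_j-\eta_j-\gamma_{j+1}}3\quad(1\le j\le L),\qquad
\gamma_0=\frac43-\frac{\gamma_1}2 .
\]
We have $\gamma_{L+1}\in[1/4,3/2]$. If $\gamma_{j+1}$ lies in this interval and $j\ge1$, then $\gamma_j\in[17/54,53/36]\subset[1/4,3/2]$. Finally $\gamma_0\in[7/12,29/24]$. Since $1/4>2/9$, all brackets in the frame are positive.

Use $\sigma_j=\eta_j+3\gamma_j+\gamma_{j+1}$ for $1\le j\le L$. For $2\le j\le L$, the load of $c_j$ is
\[
10\gamma_j+3\gamma_{j+1}+3\eta_j+3\gamma_{j-1}+\eta_{j-1}=3\sigma_j+\sigma_{j-1}=16 .
\]
The loads of $c_0$, $c_1$ and $c_{L+1}$ are $12\gamma_0+6\gamma_1$, $8+3\sigma_1$ and $\sigma_L+11\gamma_{L+1}$, all equal to $16$. The contribution at $h_j$ is $3(\eta_j+\gamma_j)+(\eta_j+\gamma_{j+1})=\sigma_j+3\eta_j$, and $\sigma_j=4-b_j$.
\end{proof}

The frame and a $12$-connector together contribute
\begin{equation}\label{eq:idle}
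16+6\eta_j-b_j
\end{equation}
to the load of $h_j$. If $h_j$ has no other edges, it is given the potential $\eta_j=b_j/6\in[-2/9,2/9]$, which makes its load $16$.

\subsection{Evaluating a circuit}

\begin{proposition}\label{prop:circuit}
Put $\beta_i=b_{4i-3}=108\cdot81^{-i}$. The circuit network has a balanced potential whose value $\phi_i$ at gate $i$ satisfies $\phi_i\ge\beta_i/11$ if the gate is true, and $\phi_i\le-\beta_i/6$ if it is false.
\end{proposition}
\begin{proof}
Write $i\sim j$ if a wire joins the two gates. By~\eqref{eq:idle}, the gates have load $16$ when
\begin{equation}\label{eq:gate}
6\phi_i+2[\phi_i]^++\sum_{j\sim i}[\phi_i+\phi_j]^+=\beta_i\qquad(1\le i\le N).
\end{equation}
A solution exists, because these equations describe the critical points of the coercive $C^1$ function
\[
\sum_i\big(3\phi_i^2+([\phi_i]^+)^2-\beta_i\phi_i\big)+\frac12\sum_{\text{wires }ij}([\phi_i+\phi_j]^+)^2 .
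\]
Equation~\eqref{eq:gate} gives $\phi_i\le\beta_i/6\le2/9$. If $\phi_i\le-2/9$, all brackets in equation $i$ vanish, so $\phi_i=\beta_i/6>0$, a contradiction. Lemma~\ref{lem:conn} and Proposition~\ref{prop:frame} therefore extend $\phi$ to a balanced potential.

The bounds follow by induction on $i$. Suppose gate $i$ is true. Each predecessor $j$ is false, so $\phi_j\le-\beta_j/6\le-\phi_i$ and its bracket vanishes. Each of the at most two successors contributes at most $[\phi_i]^++\beta_i/486$. Thus
\[
\beta_i\le10[\phi_i]^++\beta_i/243,
\]
which gives $\phi_i\ge\beta_i/11$.

Suppose gate $i$ is false. Some predecessor $j$ is true, so $\phi_j\ge81\beta_i/11>7\beta_i$. Equation~\eqref{eq:gate} gives $7\phi_i+\phi_j\le\beta_i$, hence $\phi_i\le-6\beta_i/7\le-\beta_i/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:P}]
With auxiliary variables for the absolute values and the two norms, \eqref{eq:pb} is a convex quadratic program. The decision problem is thus in $\mathsf P$ by (F1).

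For hardness, lift the circuit network and consider the diagonal entry of $U^*$ indexed by $(h_{4N-3},0)$. By Proposition~\ref{prop:kkt} it equals $t^*[\phi_N]^+/8$. This is zero if gate $N$ is false, and at least $81^{-N}/n$ if it is true. Taking $m$ to be a large enough polynomial in $N$ ensures $81^{-N}/n\ge2^{-n^\varepsilon}$.
\end{proof}

\subsection{Hiding a determinant in the slack variable}

\begin{lemma}\label{lem:dense}
The matrix $Q$ of a dense block is invertible over $\mathbb Q$, with $\|Q^{-1}\|_{\infty,\infty}\le1$ and $|\det Q|\le(210K)^K$. For every $f\in[0,5]$, all entries of $Q^{-1}(16\cdot\one-f\e_1)$ lie in $(0,1/50)$.
\end{lemma}
\begin{proof}
Let $J=\one\one^T$ and $Q_0=100(KI+J)$, so that $Q_0^{-1}=\frac1{100K}(I-\frac J{2K})$. In the norm $\|\cdot\|_{\infty,\infty}$ we have
\[
\|Q_0^{-1}\|\le\frac3{200K},\qquad \|Q-Q_0\|\le10K,\qquad \|Q_0^{-1}(Q-Q_0)\|\le\frac3{20}.
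\]
The Neumann series gives invertibility and the bound on $Q^{-1}$. The entries of
\[
Q_0^{-1}(16\cdot\one-f\e_1)=\frac1{100K}\Big(\big(8+\tfrac f{2K}\big)\one-f\e_1\Big)
\]
lie between $3/(100K)$ and $9/(100K)$. Replacing $Q_0$ by $Q$ moves them by at most $\frac3{17}\cdot\frac9{100K}<\frac2{100K}$, and $11/(100K)<1/50$. Finally, each row of $Q$ has $\ell_1$ norm at most $210K$, which bounds the determinant.
\end{proof}

For a positive potential $\psi$, the vector of loads inside the dense block is $Q\psi$. The block therefore solves a linear system, and that system carries information modulo $11$.

\begin{proposition}\label{prop:comm}
Let $K$ be a large multiple of $6$ and let $z\in\{\one,\e_1\}$. Alice knows the first $K/3$ columns of a symmetric $S\in\F^{K\times K}$, and Bob knows the others. Any protocol in which Bob learns the rational number $z^TQ^{-1}z$ with probability at least $2/3$ uses $\Omega(K^2)$ bits.
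\end{proposition}
\begin{proof}
By a constant number of repetitions, assume the error probability is at most $1/10$. Write $K=6(d+1)$ and take $A,B$ as in (F3). Alice draws uniform $x,y\in\F^d$ and $\zeta\in\F$. Set
\[
A'=\begin{pmatrix}A&x\\y^T&\zeta\end{pmatrix},\qquad
B'=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad M=A'+B' .
\]
Since $A+B$ has rank at least $d-1$, the expression $\det M=\zeta\det(A+B)-y^T\operatorname{adj}(A+B)x$ is a nonzero polynomial of degree $2$ in $(x,y,\zeta)$. It vanishes with probability at most $2/11$. Assume it does not. The last diagonal entry of $M^{-1}$ is then $\tau=\det(A+B)/\det M$, and it suffices to learn whether $\tau=0$.

For a square matrix $Z$, write $\widehat Z=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$. With $v=(\e_{d+1},\e_{d+1})$ we have $v^T\widehat M^{-1}v=2\tau$. Put $\iota=1$ if $z=\one$ and $\iota=0$ if $z=\e_1$, and let
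\[
S_0=\begin{pmatrix}\widehat{A'}&0&I\\0&\widehat{B'}&-I\\I&-I&0\end{pmatrix},\qquad
z_0=\begin{pmatrix}v\\\iota v\\0\end{pmatrix}.
\]
Block elimination shows that $S_0$ is invertible, and that the first two blocks of $S_0^{-1}z_0$ both equal $(1+\iota)\widehat M^{-1}v$. Hence $z_0^TS_0^{-1}z_0=2(1+\iota)^2\tau$.

Split the coordinates into the first $K/3$ and the rest. On each part, $z_0$ and $z$ are both zero or both nonzero. So there is a fixed invertible matrix $T$, block diagonal for this split, with $Tz_0=z$. Let $S=TS_0T^T$. Its off-diagonal blocks are fixed, its first diagonal block depends only on $A'$, and its second only on $B'$. Each player thus knows the required columns.

Since $Q\equiv S$ is invertible modulo $11$, the rational number $z^TQ^{-1}z$ reduces modulo $11$ to $z^TS^{-1}z=2(1+\iota)^2\tau$. Bob learns the rank with error probability at most $1/10+2/11<1/3$, and (F3) applies.
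\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sweeps}(i)]
Let $m=\lceil105/\bar\alpha\rceil$, and let $K$ be the largest multiple of $6$ not exceeding $n/m$. Pad the dense block of $S$ with $k=n/m-K$ isolated vertices, each with a loop of weight $8$ and potential $1$. By Lemma~\ref{lem:dense}, the potential $16Q^{-1}\one$ balances the dense block. By~\eqref{eq:t}, the lift has
\[
t^*=\frac8{m(16\cdot\one^TQ^{-1}\one+k)} .
\]
This fraction has denominator $2^{O(n\log n)}$. For $C$ large, an estimate within $2^{-Cn\log n}$ determines it, and therefore determines $\one^TQ^{-1}\one$.

Alice knows an initial segment of the columns of $X$ and Bob knows the rest. They simulate the algorithm by passing its memory twice per sweep. Proposition~\ref{prop:comm} gives $2ps=\Omega(K^2)=\Omega(n^2)$.
\end{proof}

\subsection{Reading digits from the zero pattern}

The previous bound asks for many digits of $t^*$, so one might hope that the zero pattern alone is cheaper. The converter shows that it is almost as expensive.

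\begin{proposition}\label{prop:conv}
Each converter $\mathcal C_w(S)$ has a balanced potential. Write $\phi_i$ for its value at stage $i$. These potentials can be chosen so that the following holds for an absolute constant $C_0$. If $r\ge C_0K\log K$, the two sets
\[
\{i<r:\phi_i+\phi_{i+1}>0\}\qquad(w=2\text{ and }w=4)
\]
determine $(Q^{-1})_{11}$ without further knowledge of $S$.
\end{proposition}
\begin{proof}
\underline{Step 1: the balance equations.}
Let $\xi$ be the potential of vertex $1$ of the dense block. Assume for now that $|\phi_i|\le2/9$ and that the dense potentials lie in $(0,1/50)$; Step 2 will ensure this.

By Lemma~\ref{lem:conn}, the edge and the connector between stages $i$ and $i+1$ contribute $6+6\phi_i+y_i$ and $6+6\phi_{i+1}+y_i$ to these two stages, where
\begin{equation}\label{eq:y}
y_i=\max\Big\{\tfrac{15}4(\phi_i+\phi_{i+1}),\,-\tfrac94(\phi_i+\phi_{i+1})\Big\}\qquad(1\le i<r).
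\end{equation}
The end connectors contribute $6+\frac{15}4\phi_1+y_0$ and $6+\frac{15}4\phi_r+y_r$, where $y_0=-3w\xi/8$ and $y_r=0$. The frame contributes $4+3\phi_i-12\cdot9^{-i}$ at stage $i$.

Put $Y_i=9^iy_i$. Let $\omega_1=\omega_r=20/17$, and $\omega_i=1$ otherwise. Stage $i$ has load $16$ exactly when
\begin{equation}\label{eq:phi}
15\cdot9^i\phi_i=\omega_i(12-9Y_{i-1}-Y_i).
\end{equation}
The $(6,w)$-connector contributes
\begin{equation}\label{eq:f}
f=w\Big(1+\xi-\frac{6\phi_1+w\xi}{16}\Big)
\end{equation}
to vertex $1$ of the dense block. That block is thus balanced by $Q^{-1}(16\cdot\one-f\e_1)$, provided
\begin{equation}\label{eq:xi}
\xi=a-\rho f,\qquad\text{where } a=16(Q^{-1}\one)_1\text{ and }\rho=(Q^{-1})_{11}.
\end{equation}

For $1\le i<r$, define
\begin{gather*}
R_i=\omega_i(12-9Y_{i-1})+\frac{\omega_{i+1}}9(12-Y_{i+1}),\\
\kappa_i^+=\omega_i+\omega_{i+1}+4\in[6,\,6.2],\qquad
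\kappa_i^-=\omega_i+\omega_{i+1}-\tfrac{20}3\in[-4.7,\,-4.4].
\end{gather*}
Equations~\eqref{eq:phi} for $i$ and $i+1$ give
\begin{equation}\label{eq:sum}
15\cdot9^i(\phi_i+\phi_{i+1})=R_i-(\omega_i+\omega_{i+1})Y_i .
\end{equation}
Now treat the $Y_i$ as unknowns and define $\phi$ by~\eqref{eq:phi}. Then~\eqref{eq:y} follows from
\begin{equation}\label{eq:tent}
Y_i=\max\{R_i/\kappa_i^+,\ R_i/\kappa_i^-\}.
\end{equation}
Indeed, under~\eqref{eq:tent} the right side of~\eqref{eq:sum} equals $4Y_i>0$ if $R_i>0$, and $-\frac{20}3Y_i\le0$ otherwise. This also shows that $\phi_i+\phi_{i+1}>0$ exactly when $R_i>0$.

\smallskip
\underline{Step 2: a bounded solution.}
Let $(\xi,Y_1,\dots,Y_{r-1})$ range over the box $[0,1/50]\times[0,8/3]^{r-1}$, with $Y_0=-3w\xi/8\in[-0.03,0]$ and $Y_r=0$. Then $0<R_1\le16$, and $-11\le R_i\le14$ for $i\ge2$. The right side of~\eqref{eq:tent} is therefore between $0$ and $\max\{16/6,\,11/4.4\}=8/3$.

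Equation~\eqref{eq:phi} gives $|\phi_i|\le\frac{20}{17}9^{-i}<2/9$, so~\eqref{eq:f} gives $0.9w\le f\le1.1w$. By Lemma~\ref{lem:dense}, all dense potentials lie in $(0,1/50)$, and in particular so does $a-\rho f$.

The right sides of~\eqref{eq:xi} and~\eqref{eq:tent} thus define a continuous map from the box to itself. Brouwer's theorem gives a fixed point. By Step 1, Lemma~\ref{lem:conn} and Proposition~\ref{prop:frame}, it extends to a balanced potential.

\smallskip
\underline{Step 3: decoding.}
Suppose $S$ and $S'$ produce the same two sets, and mark the quantities for $S'$ with primes. Fix $w$ and put $D_i=Y_i-Y_i'$. For each $1\le i<r$, the same $\kappa_i\in\{\kappa_i^+,\kappa_i^-\}$ satisfies $R_i=\kappa_iY_i$ and $R_i'=\kappa_iY_i'$. Subtracting,
\[
9\omega_iD_{i-1}=-\kappa_iD_i-\frac{\omega_{i+1}}9D_{i+1},
\qquad\text{so}\qquad |D_{i-1}|\le0.7|D_i|+0.02|D_{i+1}| .
\]
We have $D_r=0$, $|D_{r-1}|\le3$ and $0.7\cdot\frac34+0.02\le(\frac34)^2$. Downward induction gives $|D_i|\le3(3/4)^{r-1-i}$ for $0\le i\le r$.

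Both $\xi$ and $f$ are affine functions of $(Y_0,Y_1)$, with coefficients depending only on $w$. Hence $|\xi-\xi'|$ and $|f-f'|$ are $O((3/4)^r)$. By~\eqref{eq:xi} and $|\rho'|\le1$,
\[
|(a-a')-(\rho-\rho')f|=|\xi-\xi'+\rho'(f-f')|=O((3/4)^r).
\]
This holds for $w=2$, where $f\le2.2$, and for $w=4$, where $f\ge3.6$. The numbers $a,a',\rho,\rho'$ do not depend on $w$, so $|\rho-\rho'|=O((3/4)^r)$.

If $\rho\ne\rho'$, the determinant bound of Lemma~\ref{lem:dense} gives $|\rho-\rho'|\ge(210K)^{-2K}$. For $C_0$ large this is impossible, so $\rho=\rho'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sweeps}(ii)]
Keep $m=\lceil105/\bar\alpha\rceil$. Take the disjoint union of $\mathcal C_2(S)$ and $\mathcal C_4(S)$, with $r=\lceil C_0K\log K\rceil$. Choose a multiple $K=\Theta(n/\log n)$ of $6$ for which this union has at most $n/m$ vertices. Pad it as in part (i) and lift it.

Order the vertices so that the first $K/3$ vertices of both dense blocks come before all others. Then Alice again knows an initial segment of the columns of $X$, and Bob knows the rest. They simulate the algorithm with $2ps$ bits.

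By Proposition~\ref{prop:kkt}, the two sets of Proposition~\ref{prop:conv} are given by $2(r-1)$ fixed positions of the zero pattern. With $O(r)$ more bits, Alice forwards whatever was reported about these positions during her turns. Bob then knows $(Q^{-1})_{11}$. Proposition~\ref{prop:comm} with $z=\e_1$ gives $2ps+O(r)=\Omega(K^2)$, and so $ps=\Omega(n^2/\log^2n)$.
\end{proof}

\section{Discussion}

\subsection{Applications}

The same instances serve for three related operators.

\begin{corollary}
Theorem~\ref{th:P} and Theorem~\ref{th:sweeps}(ii) also hold for
\begin{itemize}
\item[(a)] the proximal operator of $\max(\|\cdot\|_{1,1},\|\cdot\|_{\infty,\infty})$;
\item[(b)] the proximal operator of $\|\cdot\|_{1,1}$ on the space of symmetric matrices;
\item[(c)] the Euclidean projection on the doubly stochastic matrices, where $\lambda$ plays no role.
\end{itemize}
\end{corollary}
\begin{proof}
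All three are convex quadratic programs. For the lower bounds, use the instances for $\alpha=1/2$. By Proposition~\ref{prop:kkt}, the solution of (a) is $U^*$, and that of (c) is $U^*/t^*$ with $t^*\le1$. For (b), note that $U^*$ is symmetric and that $g_\alpha=\|\cdot\|_{1,1}$ on symmetric matrices.
\end{proof}

Part (c) gives an unconditional gap between exact projection and exact linear optimization, on the same polytope and with the same data. For a $0/1$ matrix $X$, maximizing $\langle X,P\rangle$ over doubly stochastic $P$ is maximum bipartite matching. That takes $n\log^{O(1)}n$ bits of communication~\cite{BBEMN}, or $n^{3/4+o(1)}$ sweeps with $n\log^{O(1)}n$ bits of memory~\cite{AJJST}. The zero pattern of the projection needs $n^{2-o(1)}$ bits of communication, and $n^{1-o(1)}$ sweeps with that memory.

\subsection{Behavior with respect to the input}

For a single norm, $0/1$ inputs are especially simple. The ones of a column all shrink by the same amount, and no nonzero column vanishes unless the whole solution does~\cite{Cohen}. So either $U^*=0$, or $U^*$ has exactly the zeros of $X$. All the information in the zero patterns above comes from the interaction between rows and columns.

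\subsection{Practical runtime}

The hard instances involve exponentially small quantities. They do not rule out fast splitting methods at a fixed tolerance such as $10^{-8}$, and they give no superlinear lower bound on sequential time. They do limit exact identification of the zeros. For example, a method that stores only $b$ bits per row and per column needs $\Omega(n/(b\log^2n))$ sweeps in the worst case, whatever its update rule.

It remains open whether the factor $\log^2n$ in Theorem~\ref{th:sweeps}(ii) can be removed, and whether that bound holds for deciding a single entry.

\end{document}
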